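\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1:}\par}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Backpropagation through Bimolecular Reaction Networks with Few Species: Coded Circuit Design and a Lower Bound at Nondegenerate Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan, Zhang, Gao and Dochain implemented the training of a sigmoid neural network by mass action reactions, and described their bimolecular gradient module as using the fewest intermediate species. We study how far this number can be lowered. Take a network with $n$ inputs, one hidden layer of $h$ nodes, one output and $K$ weights, trained on batches of $p$ samples. Put $\nu=\min\{h,p\}$ and $\Phi=\max\{h,p\}\sqrt{\nu\min\{n,\nu\}}$. We prove that a bimolecular module with affine encoding and readout that holds the exact gradient at a nondegenerate equilibrium needs at least $\max\{K,\Phi/3\}$ non-catalytic species. We construct an exponentially convergent module with at most $7\Phi+3K+3$ such species whenever $n\ge\nu$ or $\max\{h,p\}\ge2^\nu$. For $n\le h$ and large batches, the optimal cost per sample in this class is therefore $\Theta(\sqrt{nh})$. The earlier design costs $\Theta(nh)$, and storing the hidden error signals already costs $h$. The saving comes from coded caching. For all sizes, $O(nhp\,\nu^{-0.058})$ species suffice. In contrast, a single product of $k$ factors needs exactly $k-1$.
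\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{olecular} circuits that learn from their surroundings are a long-standing aim of synthetic biology. Chemical reaction networks (CRNs) with mass action kinetics are a convenient language for designing them, because their dynamics can be approximated by DNA strand displacement \cite{soloveichik}. Each abstract species then becomes a molecule that must be designed and kept from reacting with the wrong partners. The number of species is thus a basic cost of a circuit.

Many computations have been written in this language. Algebraic operations can be carried out at equilibrium \cite{buisman}, even at a speed that does not depend on the input \cite{andersonjoshi}. Feedforward neural networks were treated in \cite{anderson}, and circuits that update their own weights were proposed in \cite{arredondo,kang,nagipogu}. Fan, Zhang, Gao and Dochain \cite{fan1} assembled a complete autonomous implementation of mini-batch gradient descent for a sigmoid network. Its errors were estimated in \cite{fan2}, and the convergence rates of such modules in \cite{fan3}.

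The gradient in \cite{fan1} is computed by the \emph{Split Factor - Multiplication} (SFP) method, which multiplies two factors at a time and shares common factors. The resulting module is bimolecular, forgets its initial state and converges exponentially. Its authors also describe it as having the minimum number of intermediate species. Their argument concerns ways of grouping the factors, and leaves open what other bimolecular networks can do. A competitor may use cancellation, division, feedback and conservation laws, so that its equilibrium is defined only implicitly. Work on small circuits elsewhere compares particular designs \cite{nagipogu}, or minimizes the number of auxiliary monomials, which is NP-hard \cite{hemery}. We know of no lower bound for the gradient that applies to arbitrary bimolecular reaction schemes.

In this paper, we give such a bound and attain it up to a constant factor for large batches. Section \ref{sec:design} designs a \emph{coded} gradient module. Backpropagation normally forms one error signal for each of the $hp$ pairs of a hidden node and a sample. For fixed input dimension $n$, the coded module obtains the exact gradient with $o(hp)$ species as $h,p\to\infty$. Section \ref{sec:lower} proves the lower bound for all bimolecular modules with affine encoding and readout whose result is held at a nondegenerate equilibrium. The module need only be correct on true forward passes, for weights and samples in an arbitrarily small open set. For $n\le h$ and $p\ge2^h$, the two bounds give $\Theta(p\sqrt{nh})$ species. We also show that multiplying two factors at a time is exactly optimal for a single product. Section \ref{sec:application} returns to the network of \cite{fan1}. All counts exclude catalysts, such as those that carry the forward pass into the module.

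The combinatorial patterns in our design are not new. They are the placement delivery arrays of coded caching \cite{yan}, in particular the scheme of Maddah-Ali and Niesen \cite{mn}, and the induced matchings of Alon, Moitra and Sudakov \cite{ams}, which were applied to caching in \cite{shanmugam}. Mixing products and cancelling the cross terms afterwards goes back to Winograd \cite{winograd}. Our contribution on this side is to show that these arrays compress backpropagation. The lower bound reduces chemistry to a decomposition of cubic forms, related to the $q$-rank of \cite{des} and the partition rank of \cite{naslund}. Its last step is an algebraic analogue of the cut-set bound in \cite{mn}.

\noindent\textbf{Notations:} $\R^s_{\ge0}$ is the nonnegative orthant, $[k]=\{1,\dots,k\}$, and $\binom ab=0$ for $b>a$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. For positive integers $n,h,p$ we write
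\begin{gather*}
\nu=\min\{h,p\},\qquad \lambda=\max\{h,p\},\\
K=hn+2h+1,\qquad \Phi=\lambda\sqrt{\nu\min\{n,\nu\}}.
\end{gather*}

\section{Preliminaries}\label{sec:pre}
This section fixes the class of reaction systems, the map to be computed, and the basic building block.

\subsection{Chemical Reaction Network}
A \emph{mass action system} (MAS) on species $Z_1,\dots,Z_s$ consists of finitely many reactions $\sum_i a_{ij}Z_i\to\sum_i a'_{ij}Z_i$ with rate constants $\kappa_j>0$. The concentrations obey
\begin{equation}\label{eq:mas}
\dot z=\Psi(z)=\sum_j\kappa_j\Big(\prod_i z_i^{a_{ij}}\Big)(a'_{\cdot j}-a_{\cdot j}).
\end{equation}
As in \cite{fan1}, the MAS is \emph{bimolecular} if each reaction has at most two reactant molecules. Products are not restricted. In this case $\Psi$ has degree at most two.

The vectors $a'_{\cdot j}-a_{\cdot j}$ span the \emph{stoichiometric subspace} $\mathscr S$. A trajectory from $z$ stays in the \emph{compatibility class} $(z+\mathscr S)\cap\R^s_{\ge0}$. A species is a \emph{catalyst} if no reaction changes its amount, and a \emph{working species} otherwise. We call $\dim\mathscr S$ the \emph{size} of the MAS. The size never exceeds the number of working species.

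An equilibrium $\bar z$ is \emph{nondegenerate} if the Jacobian $D\Psi(\bar z)$ maps $\mathscr S$ bijectively onto itself. This holds in particular when its restriction to $\mathscr S$ is Hurwitz, which is the usual certificate of exponential convergence \cite{fan3}.

\begin{definition}[Module]\label{def:module}
Let $F$ be a polynomial map on $\R^k$ and let $\mathcal X\subset\R^k$. A \emph{module for $F$ on $\mathcal X$} is a bimolecular MAS together with an affine \emph{encoding} $\iota:\R^k\to\R^s$ and an affine \emph{readout} $R$ on $\R^s$, with the following property. For every $x\in\mathcal X$, the compatibility class of $\iota(x)$ contains a nondegenerate equilibrium $\bar z$ with $R(\bar z)=F(x)$.
\end{definition}

The number of reactions and the rate constants are arbitrary. Feedback is allowed, and so is consumption of the inputs. An affine readout includes the dual rail convention, in which a real number is the difference of two concentrations.

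\subsection{Fully Connected Neural Network}
Let $f(t)=1/(1+e^{-t})$. A batch consists of samples $\xi\in\R^{n\times p}$ with labels $d_1,\dots,d_p\in\R$. We set $\xi_{0l}=u_{0l}=1$ to account for the biases. The forward pass is
\begin{equation}\label{eq:forward}
u_{il}=f\Big(\sum_{j=0}^nW_{ij}\xi_{jl}\Big),\qquad y_l=f\Big(\sum_{i=0}^hw_iu_{il}\Big)
\end{equation}
for $i\in[h]$ and $l\in[p]$. There are $K$ weights in $W$ and $w$ together. Put
\[
e_l=d_l-y_l,\quad \bar y_l=1-y_l,\quad v_{il}=1-u_{il},\quad \delta_l=e_ly_l\bar y_l .
\]
The negative gradient of $\frac12\sum_le_l^2$ has the components
\begin{equation}\label{eq:grad}
\begin{aligned}
G_{ij}&=w_i\sum_{l=1}^p\delta_l\,\xi_{jl}\,u_{il}\,v_{il},&& i\in[h],\ 0\le j\le n,\\
g_i&=\sum_{l=1}^p\delta_l\,u_{il},&&0\le i\le h.
\end{aligned}
\end{equation}
Write $\pi=(W,w,\xi)$. For fixed labels, \eqref{eq:grad} is a polynomial map of the variables $x=(\pi,u,y)$. Let $x(\pi)$ be the value of $x$ given by \eqref{eq:forward}.

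\begin{definition}[Gradient Module]\label{def:grad}
A \emph{gradient module} is a module for \eqref{eq:grad} on $\{x(\pi):\pi\in\Pi\}$, for some choice of labels and some nonempty open set $\Pi$. The least size of a gradient module is denoted by $N(n,h,p)$.
\end{definition}

The definition asks little, which makes the lower bound stronger. Our constructions meet a stricter standard, described next.

\subsection{An Example of Computing with CRNs}
\begin{example}\label{ex:gate}
The reactions $A+B\to A+B+Z$, $C+D\to C+D+Z$ and $Z\to\varnothing$, with unit rate constants, give $\dot z=ab+cd-z$. One working species therefore holds a whole sum of products, as in \cite{fan1,kumar}. With one catalytic reaction per monomial, we obtain in the same way $\dot z=P-z$ for any polynomial $P$ of degree at most two with nonnegative coefficients. We call this a \emph{gate} for $P$.
\end{example}

A \emph{cascade} is a sequence of gates, each depending only on catalysts and earlier gates. Its size equals its number of working species, since each of them has a decay reaction.

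A \emph{gradient cascade} has catalysts with concentrations $e_l^\pm$, $w_i^\pm$, $y_l$, $\bar y_l$, $u_{il}$, $v_{il}$ and $\xi_{jl}$. For all nonnegative values of them, it holds \eqref{eq:grad} at equilibrium in dual rail form, where $e_l=e_l^+-e_l^-$ and $w_i=w_i^+-w_i^-$. This is the interface of the SFP module, which is itself a gradient cascade. As in \cite{fan1}, the samples are taken to be nonnegative.

\section{CRNs Programming the Gradient: Circuit Design}\label{sec:design}
We first arrange for signed arithmetic at almost no cost. We then build a gradient cascade from a combinatorial array, and finally choose the array. All proofs are collected in the Appendix.

\subsection{Signed Arithmetic}
A \emph{layered program} computes real values in successive layers. Each value is a real polynomial of degree at most two in the nonnegative inputs and the values of earlier layers. Each output is such a polynomial in the inputs and all the values. Dual rail encoding would take two species per value. We instead let all values of a layer share one negative rail.

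\begin{lemma}\label{lem:cascade}
\begin{enumerate}
\item For given catalyst concentrations, a cascade has a unique equilibrium $\bar z$, and it is nondegenerate. For each trajectory and each $\gamma\in(0,1)$ there is a constant $M$ with $\|z(t)-\bar z\|\le Me^{-\gamma t}$ for all $t\ge0$.
\item A layered program with $m$ values, $L$ layers and $K$ outputs is computed, with dual rail outputs, by a cascade of size $m+L+2K$.
\end{enumerate}
\end{lemma}

Every gradient cascade is thus a gradient module. For instance, take all labels equal to $1$, let $\Pi$ be the set where $w$ and $\xi$ are positive, and encode with $e^-_l=w_i^-=0$.

Ordinary backpropagation is a program with four layers. The first holds $y_l\bar y_l$ and $u_{il}v_{il}$. The second holds $\delta_l$, and the third holds the hidden error signals $\delta_lu_{il}v_{il}$. The fourth holds the sums
\begin{equation}\label{eq:H}
H_{ij}=\sum_{l=1}^p\delta_l\,\xi_{jl}\,u_{il}\,v_{il}.
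\end{equation}
The outputs are $G_{ij}=w_iH_{ij}$ and $g_i$. By Lemma \ref{lem:cascade}, this gives the \emph{direct} gradient cascade, of size
\begin{equation}\label{eq:direct}
2(h+1)p+(n+1)h+2K+4 .
\end{equation}

\subsection{Coded Gradient Module}
Put $\zeta_{jl}=\delta_l\xi_{jl}$, so that $H_{ij}=\sum_l\zeta_{jl}u_{il}v_{il}$. Each term is cubic, while a gate is only quadratic. It may therefore seem that each pair $(i,l)$ needs a species of its own. The smallest case shows that it does not.

\begin{example}\label{ex:two}
Let $h=p=2$ and drop the index $j$. Form the three quadratic values
\begin{gather*}
D=\zeta_2v_{12}+\zeta_1v_{21},\\
B_{11}=u_{11}v_{11}-u_{12}v_{21},\qquad B_{22}=u_{22}v_{22}-u_{21}v_{12}.
\end{gather*}
Then $H_1=u_{12}D+\zeta_1B_{11}$ and $H_2=u_{21}D+\zeta_2B_{22}$. The mixture $D$ serves both hidden nodes. Each node removes its unwanted term through a value that it needed anyway.
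\end{example}

One value $B$ can absorb many unwanted terms, so the gain grows with the dimensions. The following structure does the bookkeeping. It is a placement delivery array \cite{yan} without the usual regularity condition.

\begin{definition}[Coded Array]\label{def:array}
A \emph{coded array} on $[h]\times[p]$ is a set $\Omega$ of \emph{stored} cells and a partition of the remaining cells into $r$ \emph{classes}, such that $(i,l')\in\Omega$ and $(i',l)\in\Omega$ whenever $(i,l)$ and $(i',l')$ are distinct cells of one class.
\end{definition}

Write $C(i,l)$ for the class of a cell outside $\Omega$, and $(i,l)\sim(i',l')$ if the two cells lie in one class. For each class $C$ and each stored cell $(i,l')$, define
\begin{align}
D_{C,j}&=\sum_{(i',l')\in C}\zeta_{jl'}v_{i'l'},\qquad 0\le j\le n,\label{eq:D}\\
B_{il'}&=u_{il'}v_{il'}-\sum_{l,i':\,(i,l)\sim(i',l')}u_{il}v_{i'l'}.\label{eq:B}
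\end{align}

\begin{proposition}\label{prop:coded}
For every coded array,
\begin{equation}\label{eq:decode}
H_{ij}=\sum_{l:(i,l)\notin\Omega}u_{il}D_{C(i,l),j}+\sum_{l':(i,l')\in\Omega}\zeta_{jl'}B_{il'}.
\end{equation}
Consequently there is a gradient cascade of size
\begin{equation}\label{eq:count}
(n+2)p+|\Omega|+(n+1)(r+h)+2K+5 .
\end{equation}
\end{proposition}

In the language of caching, the hidden nodes are users and the samples are packets. The species $B$ form the caches, and the species $D$ form the broadcast.

\subsection{Choice of the Array}
It remains to balance $|\Omega|$ against $(n+1)r$. The array of \cite{mn} does this well when one of $h,p$ is much larger than the other. The graphs of \cite{ams} give a smaller saving for all sizes.

\begin{theorem}\label{thm:upper}
Let $\tau=\lceil\sqrt{(n+1)(\nu+1)}\,\rceil$.
\begin{enumerate}
\item If $n\le\nu$, there is a gradient cascade of size at most
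\[
\big(2\sqrt{(n+1)(\nu+1)}+1\big)\lambda+(n+1)\tbinom{\nu}{\tau}+3K+3 .
\]
\item If $\lambda\ge\binom\nu\tau$, there is a gradient cascade of size at most $7\Phi+3K+3$. The condition holds whenever $n\ge\nu$ or $\lambda\ge2^\nu$.
\item For all $n,h,p$, there is a gradient cascade of size $O(nhp\,\nu^{-0.058})$.
\end{enumerate}
\end{theorem}

By Lemma \ref{lem:cascade}, these cascades converge exponentially from every initial state. Like the SFP module, they run within a single clock phase.

\section{Lower Bound Analysis of Bimolecular Modules}\label{sec:lower}
We now turn to arbitrary modules in the sense of Definition \ref{def:module}. These need not evaluate any circuit, so we work with their equilibrium equations.

\subsection{Local Structure of an Equilibrium}
The next lemma says that all the nonlinearity of a module of size $m$ comes, locally, from $m$ quadratic forms.

\begin{lemma}\label{lem:ideal}
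Suppose that no nonzero polynomial vanishes on $\mathcal X\subset\R^k$, and that $F$ has a module of size $m$ on $\mathcal X$.
\begin{enumerate}
\item Modulo affine functions, the components of $F$ span a space of dimension at most $m$.
\item There is a nonempty open set $U\subset\R^k$ with the following property. For each $x^0\in U$, there are quadratic forms $q_1,\dots,q_m$ whose ideal contains every homogeneous part of degree at least two of every component of $\epsilon\mapsto F(x^0+\epsilon)$.
\end{enumerate}
\end{lemma}

\subsection{Multiplication Module}
Multiplying two factors at a time takes $k-1$ gates for $k$ factors. For arithmetic circuits, the optimality of this count is classical (see \cite{bcs}). Lemma \ref{lem:ideal} shows that implicit computation does no better.

\begin{theorem}\label{thm:product}
Let $k\ge2$. On any nonempty open subset of $\R^k_{>0}$, the least size of a module for $x_1x_2\cdots x_k$ is exactly $k-1$.
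\end{theorem}

\subsection{Gradient Module}
True forward passes form a thin subset of the space of all $x$, and a module might hope to exploit this. The transcendence of the sigmoid prevents it.

\begin{lemma}\label{lem:dense}
If $\Pi$ is nonempty and open, no nonzero polynomial vanishes on $\{x(\pi):\pi\in\Pi\}$.
\end{lemma}

Lemma \ref{lem:ideal} therefore applies to every gradient module. We use it on the part of $G_{ij}$ that is linear in $\xi$ and quadratic in $u$. A quadratic form contributes to this part in two ways, which correspond to the species $B$ and $D$ above. We remove the first contribution by linear conditions on $\xi$, and bound the second by matrix rank.

\begin{theorem}\label{thm:lower}
For all $n,h,p\ge1$,
\[
N(n,h,p)\ge\max\{K,\Phi/3\}.
\]
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} together give the following.

\begin{corollary}\label{cor:main}
If $\lambda\ge\binom\nu\tau$, and in particular if $n\ge\nu$ or $\lambda\ge2^\nu$, then $N(n,h,p)=\Theta(K+\Phi)$. For fixed $n\le h$, every limit point of $N(n,h,p)/p$ as $p\to\infty$ lies between
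\[
\tfrac13\sqrt{nh}\qquad\text{and}\qquad 2\sqrt{(n+1)(h+1)}+1 .
\]
\end{corollary}

When $n\ge\nu$ we have $\Phi=hp$, and the direct cascade is optimal up to a constant factor. An unbounded gain over it is possible only when the input dimension is small compared with both the width and the batch size.

\begin{remark}\label{rem:scope}
Theorem \ref{thm:lower} concerns exact computation at a nondegenerate equilibrium. It does not cover circuits that overwrite the same species in successive clock phases. Nor does it cover circuits in which a preset initial state selects one point from a continuum of equilibria in a compatibility class, as in the sigmoid module of \cite{fan1}.
\end{remark}

\section{Application to Two Network Sizes}\label{sec:application}
The network of \cite{fan1} has $n=h=2$ and $K=9$. For each sample, the SFP module lists $17$ intermediate species and $26$ further monomial species. With its $18$ output species, it has at least $43p+18$ working species. The direct cascade \eqref{eq:direct} has $6p+28$. For the batch size $p=2$ used there for the OR and XOR problems, the count falls from $104$ to $40$. For $p\ge2$, Theorem \ref{thm:lower} shows that no gradient module has fewer than $2p/3$. Thus the SFP module is not minimal for this network, but its linear growth in $p$ is unavoidable.

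The gap widens with the network. The SFP pattern takes four monomial species for each first-layer weight and each sample, hence at least $4h(n+1)p$ species. Take $n=1$, $h=17$ and $p=\binom{17}{5}=6188$, so that $\tau=6$. The array in the proof of Theorem \ref{thm:upper} has $|\Omega|=5p$ and $r=2p$, and \eqref{eq:count} equals $12p+143$. The SFP pattern takes at least $136p$ species, and the hidden error signals alone number $17p$.

\section{Conclusion}
We have bounded the number of species with which a bimolecular system can hold the exact gradient of a one-hidden-layer sigmoid network at a nondegenerate equilibrium. For $n\le h$ and large batches, the optimal cost per sample is of order $\sqrt{nh}$. It is attained by a cascade with the same interface and the same convergence guarantees as the SFP module. For a single product, multiplying two factors at a time cannot be improved.

Our bounds do not match when $h$ and $p$ are comparable and $n$ is small. For $n=1$ and $h=p$, they leave $N$ between $h^{3/2}/3$ and $O(h^{1.942})$. By Proposition \ref{prop:coded}, better coded arrays would lower the upper exponent. We have also counted species only. The coded module may need more reactions than the direct one, and its cancellations rely on accurate rate constants. The trade-off among these costs remains to be studied.

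\section*{Appendix}
The proofs follow the order of the statements.

\proofof{Lemma \ref{lem:cascade}}
1) The equations are $\dot z_a=P_a(z_1,\dots,z_{a-1})-z_a$, with the catalysts as parameters. They determine the equilibrium recursively. The Jacobian on the working species is triangular with diagonal entries $-1$, so the equilibrium is nondegenerate. Suppose that $z_1,\dots,z_{a-1}$ converge at rate $\gamma<1$. They are then bounded, so $|P_a-\bar z_a|\le ce^{-\gamma t}$ for some $c$. Variation of constants gives
\[
|z_a(t)-\bar z_a|\le|z_a(0)-\bar z_a|e^{-t}+\frac{c}{1-\gamma}e^{-\gamma t},
\]
and the claim follows by induction.

2) Suppose that each value of the earlier layers is, at equilibrium, the difference of two concentrations. Substitute these differences into the values of the current layer. Each value becomes a polynomial $P_a=P_a^+-P_a^-$ of degree at most two in existing concentrations, where $P_a^\pm$ have nonnegative coefficients. Put $P_*=\sum_aP_a^-$, the sum being over the layer. Then $P_*$ and all $P_a+P_*$ have nonnegative coefficients. Add a gate $Z_*$ for $P_*$ and a gate $Z_a$ for each $P_a+P_*$. At equilibrium, $z_a-z_*$ is the required value. This takes one gate per value and one more per layer. Finally, write each output as $P^+-P^-$ and add a gate for each part.\done

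\proofof{Proposition \ref{prop:coded}}
Fix $i$ and $j$. By \eqref{eq:D}, the first sum in \eqref{eq:decode} is the sum of $\zeta_{jl'}u_{il}v_{i'l'}$ over all triples $(l,i',l')$ with $(i,l)\sim(i',l')$. The triples with $(i',l')=(i,l)$ contribute $\sum_{l:(i,l)\notin\Omega}\zeta_{jl}u_{il}v_{il}$. By Definition \ref{def:array}, the other triples are exactly those with $(i,l')\in\Omega$. By \eqref{eq:B}, the second sum in \eqref{eq:decode} subtracts each of them once, and adds $\sum_{l':(i,l')\in\Omega}\zeta_{jl'}u_{il'}v_{il'}$. This proves \eqref{eq:decode}.

Now use the following five layers.
\begin{enumerate}
\item The $p$ values $A_l=y_l\bar y_l$ and the $|\Omega|$ values \eqref{eq:B}.
\item The $p$ values $\zeta_{0l}=(e_l^+-e_l^-)A_l$.
\item The $np$ values $\zeta_{jl}=\zeta_{0l}\xi_{jl}$ with $j\in[n]$.
\item The $(n+1)r$ values \eqref{eq:D}.
\item The $(n+1)h$ values \eqref{eq:decode}.
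\end{enumerate}
The outputs are $G_{ij}=(w_i^+-w_i^-)H_{ij}$ and $g_i=\sum_l\zeta_{0l}u_{il}$. Lemma \ref{lem:cascade} gives \eqref{eq:count}.\done

\proofof{Theorem \ref{thm:upper}}
Definition \ref{def:array} is invariant under transposition, so it suffices to construct arrays on $[\nu]\times[\lambda]$. Since $p\le\lambda$ and $(n+1)h\le K-2$, the size \eqref{eq:count} is at most
\begin{equation}\label{eq:count2}
(n+2)\lambda+|\Omega|+(n+1)r+3K+3 .
\end{equation}

1) We use the array of \cite{mn}. As $n\le\nu$, we have $\tau\le\nu+1$. Give the columns $l\in[\lambda]$ distinct tags $(T_l,c_l)$, where $T_l\subset[\nu]$ has $\tau-1$ elements and $c_l$ is an integer with $1\le c_l\le\lceil\lambda/\binom{\nu}{\tau-1}\rceil$. Store the cell $(i,l)$ if $i\in T_l$. Group the other cells according to the pair $(T_l\cup\{i\},c_l)$.

Let $(i,l)$ and $(i',l')$ be distinct cells of one class. If $i=i'$, then $l$ and $l'$ have the same tag, which is impossible. So $i\ne i'$, and $T_l\cup\{i\}=T_{l'}\cup\{i'\}$ gives $i\in T_{l'}$ and $i'\in T_l$. Hence this is a coded array. It has $|\Omega|=(\tau-1)\lambda$ and
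\[
r\le\Big\lceil\lambda\Big/\binom{\nu}{\tau-1}\Big\rceil\binom\nu\tau\le\lambda\,\frac{\nu+1-\tau}{\tau}+\binom\nu\tau .
\]
Therefore \eqref{eq:count2} is at most
\[
\Big(\tau+\frac{(n+1)(\nu+1)}{\tau}\Big)\lambda+(n+1)\binom\nu\tau+3K+3 .
\]
By the choice of $\tau$, the coefficient of $\lambda$ is at most $2\sqrt{(n+1)(\nu+1)}+1$.

2) If $n\ge\nu$, then $\tau>\nu$ and the condition holds trivially. In this case $\Phi=hp$, and \eqref{eq:direct} is at most $4\Phi+3K+3$. If $n<\nu$, then $\Phi=\lambda\sqrt{n\nu}$, and we apply part 1. We have $2\sqrt{(n+1)(\nu+1)}+1\le5\sqrt{n\nu}$ and $(n+1)\binom\nu\tau\le2n\lambda\le2\Phi$, which gives the bound. The condition also holds when $\lambda\ge2^\nu$, because $\binom\nu\tau\le2^\nu$.

3) We use \cite[Theorem 2.21]{ams} with the parameters chosen immediately after it, namely alphabet size $34$ and relative distance $0.19$. It states that for every sufficiently large multiple $a$ of $100$ there is a graph on $V=34^a$ vertices that misses at most $V^{1.942}$ edges, and whose edges split into at most $V^{1.942}$ induced matchings. Passing to an induced subgraph, we obtain for every $\nu$ a graph on $2\nu$ vertices for which both numbers are $O(\nu^{1.942})$.

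Call half of its vertices rows and the other half columns. Store a cell if its row and column are not adjacent, and group the other cells by their matchings. The matchings are induced, so this is a coded array on $[\nu]\times[\nu]$. Place $\lceil\lambda/\nu\rceil$ copies side by side, keep their classes separate, and delete the surplus columns. The result is a coded array on $[\nu]\times[\lambda]$ with $|\Omega|+r=O(\lambda\nu^{0.942})$. The remaining terms of \eqref{eq:count2} are $O(n\lambda)$. Since $\lambda\nu=hp$, the claim follows.\done

\proofof{Lemma \ref{lem:ideal}}
Let the columns of a matrix $V$ be a basis of $\mathscr S$. Since $\Psi$ takes values in $\mathscr S$, we can write
\[
\Psi(\iota(x)+V\theta)=V\,Q(x,\theta),
\]
where $Q:\R^k\times\R^m\to\R^m$ is polynomial of degree at most two. The matrix $\partial_\theta Q$ represents the restriction of $D\Psi$ to $\mathscr S$. Let $\Sigma$ be the semialgebraic set of all $(x,\theta)$ with
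\[
Q(x,\theta)=0,\quad\det\partial_\theta Q\ne0,\quad R(\iota(x)+V\theta)=F(x).
\]
By Definition \ref{def:module}, its projection to $\R^k$ contains $\mathcal X$.

We use three consequences of cylindrical decomposition \cite[Ch.~2]{bcr}. A projection of a semialgebraic set is semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. A semialgebraic set whose projection has nonempty interior contains the graph of a continuous map over some nonempty open set. Hence $\Sigma$ contains the graph of a continuous map $\theta:U\to\R^m$, with $U$ nonempty and open. By the implicit function theorem, $\theta$ is analytic. On $U$ we have
\begin{equation}\label{eq:readout}
F(x)=R(\iota(x)+V\theta(x)).
\end{equation}
Thus each component of $F$ is, on $U$, an affine function plus a linear combination of $\theta_1,\dots,\theta_m$. A polynomial that is affine on $U$ is affine, so part 1 follows.

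For part 2, fix $x^0\in U$ and write
\[
\theta(x^0+\epsilon)=\theta^0+L\epsilon+\sum_{a\ge2}\eta_a(\epsilon),
\]
with $\eta_a$ homogeneous of degree $a$. Put $J=\partial_\theta Q(x^0,\theta^0)$. Consider $Q(x^0+\epsilon,\theta^0+L\epsilon+\eta)$ as a polynomial in $(\epsilon,\eta)$. It has degree at most two and no constant term. It has no term linear in $\epsilon$ alone, because $\partial_xQ+JL=0$ at $(x^0,\theta^0)$. It therefore equals
\[
q(\epsilon)+J\eta+S(\epsilon,\eta)+T(\eta,\eta),
\]
where $q=(q_1,\dots,q_m)$ consists of quadratic forms and $S,T$ are bilinear. This expression vanishes at $\eta=\sum_a\eta_a(\epsilon)$. Comparing degrees gives $\eta_2=-J^{-1}q$ and, for $a\ge3$,
\[
\eta_a=-J^{-1}\Big(S(\epsilon,\eta_{a-1})+\sum_{b=2}^{a-2}T(\eta_b,\eta_{a-b})\Big).
\]
By induction, every entry of every $\eta_a$ lies in the ideal $(q_1,\dots,q_m)$. By \eqref{eq:readout}, the part of degree $a\ge2$ of each component of $F(x^0+\epsilon)$ is a linear combination of the entries of $\eta_a$.\done

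\proofof{Theorem \ref{thm:product}}
The gates for $x_1x_2$, $z_1x_3,\dots,z_{k-2}x_k$ form a cascade of size $k-1$.

Conversely, take a module of size $m$. Apply Lemma \ref{lem:ideal} at a point $x^0\in U$ with no zero coordinate. The common zero set of $q_1,\dots,q_m$ in $\mathbb C^k$ contains the origin, so by Krull's theorem it has dimension at least $k-m$. Let $\epsilon$ be a point of this set. All homogeneous parts of degree at least two vanish at $\epsilon$, so $\prod_i(x_i^0+t\epsilon_i)$ has degree at most one in $t$. This degree is the number of nonzero coordinates of $\epsilon$. The zero set thus lies in the union of the coordinate axes, and $k-m\le1$.\done

\proofof{Lemma \ref{lem:dense}}
We use the standard fact that exponentials of distinct linear forms are linearly independent over the polynomials. Suppose that a nonzero polynomial vanishes at $x(\pi)$ for all $\pi\in\Pi$. By analyticity it does so for all real $\pi$. Substitute $u_{il}=1/(1+\sigma_{il})$ and $y_l=1/(1+\tilde\sigma_l)$, and clear denominators. We obtain a nonzero polynomial $\sum_\alpha P_\alpha(\pi,\sigma)\tilde\sigma^\alpha$ that vanishes whenever
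\[
\sigma_{il}=e^{-\sum_jW_{ij}\xi_{jl}},\qquad\tilde\sigma_l=e^{-\sum_iw_iu_{il}} .
\]

First let only $w_1$ vary. Then $\sigma$ and $u$ are fixed, and $\tilde\sigma^\alpha$ is a positive multiple of $e^{-w_1\omega_\alpha}$, where $\omega_\alpha=\sum_l\alpha_lu_{1l}$. If $\alpha_l\ne\alpha'_l$, the derivative of $\omega_\alpha-\omega_{\alpha'}$ with respect to $\xi_{1l}$ is nonzero whenever $W_{11}\ne0$. So the finitely many analytic functions $\omega_\alpha$ take distinct values on a dense set of $(W,\xi)$. By linear independence and continuity, $P_\alpha(\pi,\sigma(\pi))=0$ for all $\alpha$ and all $\pi$.

Next write $P_\alpha=\sum_\beta c_{\alpha\beta}(\pi)\sigma^\beta$, and let only $W_{11},\dots,W_{h1}$ vary. Then $\sigma^\beta$ is a positive multiple of $\exp(-\sum_iW_{i1}\sum_l\beta_{il}\xi_{1l})$. The linear forms in these exponents are distinct when $\xi_{11},\dots,\xi_{1p}$ are linearly independent over $\mathbb Q$, which holds on a dense set. Hence every polynomial $c_{\alpha\beta}$ is zero, a contradiction.\done

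\proofof{Theorem \ref{thm:lower}}
Take a gradient module of size $m$. By Lemma \ref{lem:dense}, we may apply Lemma \ref{lem:ideal}.

The coefficient of $y_1^3$ in $\delta_1$ is $1$. With the convention $\xi_{01}=u_{01}=1$, the monomial $w_i\xi_{j1}u_{i1}^2y_1^3$ occurs in $G_{ij}$ and in no other component. Likewise $u_{i1}y_1^3$ occurs only in $g_i$. So the $K$ components are linearly independent modulo affine functions, and $m\ge K$. We prove $m\ge\Phi/3$ in three steps.

\emph{Step 1: an identity of forms.} Choose $x^0\in U$ at which the numbers $\beta_{il}=-w_i\delta_l$ are nonzero for all $i\in[h]$ and $l\in[p]$. Let only the coordinates $\xi_{jl}$ and $u_{il}$ move. From now on, $\xi\in\R^{n\times p}$ and $u\in\R^{h\times p}$ denote their increments. For $j\in[n]$, the cubic part of $G_{ij}$ is $\sum_l\beta_{il}\xi_{jl}u_{il}^2$. By Lemma \ref{lem:ideal}, there are linear forms $\ell_{ijk}$ with
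\[
\sum_l\beta_{il}\xi_{jl}u_{il}^2=\sum_{k=1}^m\ell_{ijk}(\xi,u)\,q_k(\xi,u).
\]
Let $b_k(u)$ be the part of $q_k$ that is quadratic in $u$, and let $c'_k(\xi,u)$ be its bilinear part. Keep only the terms of degree one in $\xi$ and two in $u$. Multiply by $\mu_{ij}$, where $\mu\in\R^{h\times n}$ is arbitrary, and sum over $i$ and $j$. We obtain bilinear forms $a_k$ and $c_k$ with
\begin{multline}\label{eq:key}
\sum_{i,l}\beta_{il}(\mu\xi)_{il}\,u_{il}^2\\
=\sum_{k=1}^m\big[a_k(\mu,\xi)\,b_k(u)+c_k(\mu,u)\,c'_k(\xi,u)\big].
\end{multline}
The rest of the proof uses only \eqref{eq:key} and $\beta_{il}\ne0$.

Since $(\mu\xi)^\top=\xi^\top\mu^\top$, the identity keeps its form when $h$ and $p$ are exchanged. We may therefore assume $h=\nu$ and $p=\lambda$. If $n>h$, set all but $h$ columns of $\mu$, and the corresponding rows of $\xi$, equal to zero. We may therefore also assume $n\le h$. Neither change alters $\Phi$, which now equals $p\sqrt{nh}$.

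\emph{Step 2: a large space of sparse matrices.} Put $\rho=\lfloor\sqrt{h/n}\rfloor$, so that $1\le\rho n\le h$. Let $M$ be the $h\times\rho n$ Vandermonde matrix with entries $M_{ij}=i^{\,j-1}$. Any $\rho n$ or fewer of its rows are linearly independent. Split $M$ into blocks $\mu^1,\dots,\mu^\rho$ of $n$ columns each. Split a variable matrix $X\in\R^{\rho n\times p}$ into blocks $\xi^1,\dots,\xi^\rho$ of $n$ rows each, so that $MX=\sum_\alpha\mu^\alpha\xi^\alpha$. The subspace
\[
\mathcal L=\Big\{X:\ \sum_{\alpha=1}^\rho a_k(\mu^\alpha,\xi^\alpha)=0\ \text{ for all }k\in[m]\Big\}
\]
has codimension at most $m$. For $X\in\mathcal L$, summing \eqref{eq:key} over the pairs $(\mu^\alpha,\xi^\alpha)$ gives
\[
\sum_{i,l}\beta_{il}(MX)_{il}\,u_{il}^2=\sum_{\alpha=1}^\rho\sum_{k=1}^mc_k(\mu^\alpha,u)\,c'_k(\xi^\alpha,u).
\]
Both sides are quadratic forms in $u$. The right side is a sum of $\rho m$ products of two linear forms, so its rank is at most $2\rho m$. The left side is diagonal, and its rank is the number of nonzero entries of $MX$. Thus $MX$ has at most $2\rho m$ nonzero entries for every $X\in\mathcal L$.

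\emph{Step 3: counting entries.} Let $Y$ be the set of cells $(i,l)$ such that $(MX)_{il}=0$ for all $X\in\mathcal L$. A real vector space is not a finite union of proper subspaces. Hence a single $X\in\mathcal L$ makes all entries outside $Y$ nonzero, and Step 2 gives
\begin{equation}\label{eq:support}
hp-|Y|\le2\rho m .
\end{equation}
The functionals $X\mapsto(MX)_{il}$ with $(i,l)\in Y$ vanish on $\mathcal L$, so they span a space of dimension at most $m$. Let $Y_l\le h$ be the number of cells of $Y$ in column $l$. Different values of $l$ involve different columns of $X$. By the Vandermonde property, that dimension equals
\[
\sum_{l=1}^p\min\{Y_l,\rho n\}\ \ge\ \frac{\rho n}{h}\,|Y| .
\]
Thus $|Y|\le mh/(\rho n)$, and \eqref{eq:support} yields
\[
hp\le m\Big(2\rho+\frac{h}{\rho n}\Big).
\]
Write $\rho=c\sqrt{h/n}$. Then $\frac12\le c\le1$, so $2c+1/c\le3$. Therefore $hp\le3m\sqrt{h/n}$, that is, $m\ge p\sqrt{nh}/3=\Phi/3$.\done

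\end{document}
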